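# A Short Proof of Sure Screening for Density Weighted Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

A short, self-contained proof is given for the sure screening theorem of Zhou and Chen for the Density Weighted Variance (DWV) criterion. The proof deletes two observations and iterates a one-step inequality for tail probabilities. For a sub-Gaussian response, uniformly bounded marginal densities and a bounded kernel, it yields the published exponential rate for every deterministic bandwidth with $nh\to\infty$. Two corrections to the published statement are needed. Its kernel condition, which no kernel satisfies literally, is read as boundedness of the kernel. Also, the smoothing bias must stay below the screening threshold by a constant factor, and the theorem is shown to be false without a bias condition.

**Keywords:** Sure screening property; Density weighted variance; U-statistics; Stein's method

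## Introduction

When covariates far outnumber observations, it is common to rank them by a marginal criterion and discard those of low rank. Such a procedure is justified by the sure screening property, which says that all active covariates survive with probability tending to one.

Fan and Lv [1] established this property for marginal correlation. Li et al. [2] treated distance correlation, and Shao and Zhang [3] treated martingale difference correlation. Zhou and Chen [4] turned the kernel test statistic of Zheng [5] into the DWV criterion, and their main result, Theorem 2 of [4], is its sure screening property. The text of [4] available to us refers to an appendix of proofs but does not contain it, so we compare our proof with the standard arguments.

The argument of Li et al. [2] truncates a U-statistic, applies Hoeffding's blocking argument [6] to the bounded part, and estimates the remainder separately. Pitcan [7] gives a streamlined version, which needs no truncation for sub-exponential summands. Blocking is adequate when the weights stay bounded, but the DWV weights have size $1/h$. A block average then has variance of order $1/(nh)$ in general, so at deviation $n^{-\kappa}$ blocking gives an exponent of order at most $hn^{1-2\kappa}$. The theorem requires the exponent $n^{(1-2\kappa)/3}$. Blocking therefore falls short for small bandwidths, including the order $n^{-4/5}$ listed in the simulations of [4]. The usual remedy combines truncation, the Hoeffding decomposition and the inequality of Giné et al. [8] for degenerate U-statistics, which in turn rests on decoupling.

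This paper gives one elementary argument for the whole range $nh\to\infty$, under the corrected assumptions stated below. It uses no blocking, truncated kernel, Hoeffding decomposition or decoupling. Beyond symmetry and independence, it needs only the Markov and Cauchy–Schwarz inequalities.

The ideas behind it have the following sources. Deleting the terms that depend on a given summand is Stein's local approach [9,10]. Chatterjee [11] used Stein's method for concentration, and Barbour et al. [12] derived moment bounds from the same local coupling that we use. Iterating an inequality for tail probabilities is taken from Arratia and Baxendale [13], who work with bounded size bias couplings; Cook et al. [14] allow couplings that are not always bounded. Our Lemma 1 combines the deletion with the iteration. Its main term involves only the first absolute moment of a summand, which stays bounded as $h\to0$.

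Section 2 states the assumptions and the results, first for continuous and then for discrete covariates. The proofs are in the Appendix.

## DWV Criterion for Mean Regression

We first recall the criterion and explain the idea of the proof, and then turn to the two types of covariates.

### Preliminaries and motivation

Let $(x_{1,i},\dots,x_{p,i},y_i)$, $i=1,\dots,n$, be independent copies of $(X_1,\dots,X_p,Y)$. Both $p$ and the distribution may depend on $n$, but the constants in the assumptions do not. Let $f_k$ be the density of $X_k$ and put $K_h(u)=K(u/h)/h$. The criterion and its estimator are

$$V_k=E\big[\{E(Y|X_k)-EY\}^2f_k(X_k)\big],$$

$$\hat V_k=\frac1{n(n-1)}\sum_{i\ne j}K_h(x_{k,i}-x_{k,j})(y_i-\bar y)(y_j-\bar y). \tag{1}$$

The active set $\mathcal A$ consists of those $k$ for which $E(Y|X_k)$ is not almost surely constant. The selected set is $\hat{\mathcal A}=\{k:\hat V_k\ge cn^{-\kappa}\}$, with $c$ and $\kappa$ as in (A.1) below.

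Write $\varepsilon_i=y_i-EY$. At bandwidth $h$, the statistic (1) concentrates around

$$V_{k,h}=E\{K_h(x_{k,1}-x_{k,2})\,\varepsilon_1\varepsilon_2\}. \tag{2}$$

The proof rests on a simple observation. If the first two observations are deleted from a U-statistic, what remains is independent of the first summand. With high probability the deletion also changes the statistic very little. These two facts force the tail probability to fall by a fixed factor over each short step.

### DWV-SIS for continuous covariates

We use the following assumptions.

**(A.1)** For constants $c>0$ and $0\le\kappa<1/2$, we have $\min_{k\in\mathcal A}V_k\ge2cn^{-\kappa}$.

**(A.2)** For some $s_0>0$, $E\exp(2s_0Y^2)$ is bounded by a constant.

**(A.3)** All the densities $f_k$ are bounded by a constant $C_f$.

The first two are as in [4], and the third is part of (A.3) there. We do not need the differentiability of $f_k$, or assumption (A.4) of [4] on $E(Y^4|X_k)$.

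**(C.1)** $K$ is symmetric, bounded and integrable, with $\int K=1$. The bandwidth $h=h_n$ is deterministic and $nh\to\infty$.

As printed, (C.1) of [4] requires $\sup_{h>0,u}K_h(u)\le M_1$. This gives $K\le hM_1$ for every $h>0$, hence $K\le0$, so the printed theorem is vacuous. The comments following the condition in [4] show that bounded kernels of compact support and the Gaussian kernel are intended. Our (C.1) covers these, with every bandwidth allowed in [4]. It also covers fixed $h$, where the weights really are bounded.

For $0\le\kappa<1/2$, $0<\gamma<1/2-\kappa$ and $s>0$, put

$$r_n=\exp(-n^{1-2\gamma-2\kappa})+\exp(-sn^\gamma).$$

The first result needs no assumption on the bias.

**Theorem 1.** *Assume (A.2), (A.3) and (C.1). Fix $\kappa,\gamma,s$ as above and $\delta>0$. For all sufficiently large $n$ and every $1\le k\le p$,*

$$P\big(|\hat V_k-V_{k,h}|\ge\delta n^{-\kappa}\big)\le r_n. \tag{3}$$

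To pass from $V_{k,h}$ to $V_k$, we measure the smoothing bias by

$$\beta=\limsup_{n\to\infty}\ n^\kappa\max_{1\le k\le p}|V_{k,h}-V_k|.$$

**Theorem 2 (Sure screening).** *Assume (A.1)–(A.3), (C.1) and $\beta<c$. For any $0<\gamma<1/2-\kappa$, any $s>0$ and all sufficiently large $n$,*

$$P\Big(\max_{1\le k\le p}|\hat V_k-V_k|\ge cn^{-\kappa}\Big)\le p\,r_n, \tag{4}$$

$$P(\mathcal A\subseteq\hat{\mathcal A})\ge1-|\mathcal A|\,r_n. \tag{5}$$

Since $r_n\le2\exp(-n^{1-2\gamma-2\kappa})+n\exp(-sn^\gamma)$, these give conclusions (6) and (7) of [4], for the full range of $\kappa$ and $\gamma$ and with $c_1=1$. Those two displays are misprinted. We take the missing threshold in the first from (12) of [4], and read the second as the sure screening statement announced there. The choice $\gamma=(1-2\kappa)/3$ allows $\log p=o(n^{(1-2\kappa)/3})$.

The condition $\beta<c$ does not appear in [4]. The next result shows that no proof can do without a condition of this kind, and gives a simple way to check it. It is not used in proving Theorems 1 and 2.

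**Proposition 1.** *Assume (C.1).*

*(i) Under (A.2) and (A.3), if $\beta>c$, then the probability in (4) tends to one along a subsequence. For example, $\beta=\infty$ when $p=1$, $Y=X_1\sim N(0,1)$, $K$ is Gaussian, $h=1/\log n$ and $\kappa>0$.*

*(ii) For every $K$, every bandwidth sequence and every $0\le\kappa<1/2$, there is a sequence of models with $p=1$ that satisfies (A.1)–(A.4) of [4] and has $P(\mathcal A\subseteq\hat{\mathcal A})\to0$.*

*(iii) Assume (A.2) and (A.3), and let $g_k(x)=\{E(Y|X_k=x)-EY\}f_k(x)$. Suppose that the $g_k$ are absolutely continuous with $\|g_k'\|_2$ bounded by a constant, that $\int u^2|K(u)|\,du<\infty$, and that $h=o(n^{-\kappa/2})$. Then $\beta=0$.*

Thus, when $p\,r_n\to0$, the bound (4) holds if $\beta<c$ and fails if $\beta>c$. In particular, it holds for every $c>0$ if and only if $\beta=0$.

### DWV-SIS for discrete covariates

For categorical covariates, [4] replaces the weight in (1) and (2) by $1$ when $x_{k,i}=x_{k,j}$ and by $\lambda\in[0,1]$ otherwise. Here $f_k$ is the probability mass function and $\lambda=\lambda_n$ is deterministic. The same proof gives the corresponding form of Theorem 5 of [4].

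**Theorem 3.** *For these weights, (3) holds under (A.2) alone. If (A.1) also holds and $\lambda=o(n^{-\kappa})$, then (4) and (5) hold.*

## Appendix

Let $Z_1,\dots,Z_n$ be i.i.d., and let $H_{ij}=H(Z_i,Z_j)$ be symmetric, with mean $\theta$ and finite variance $\sigma^2$ for $i\neq j$. With $N=n(n-1)/2$, put

$$U=\frac1N\sum_{i<j}H_{ij},\qquad D=\frac1N\sum_{i<j,\ i\le2}H_{ij}.$$

Thus $D$ is the part of $U$ that involves $Z_1$ or $Z_2$.

**Lemma 1.** *Suppose that $E|H_{12}-\theta|\le a$ and $P(|D|>d)\le\eta$, where $a,d>0$. For every $t>0$ and every integer $m\ge0$,*

$$P(|U-\theta|>t+4md)\le2(1+t/a)^{-m}+4\sigma\sqrt\eta/t.$$

**Proof.** Put $T=U-\theta$, $T'=T-D$, $\xi=H_{12}-\theta$ and $G(u)=P(T>u)$. For $u\ge t$,

$$tG(u)\le E[T\,1\{T>u\}]=E[\xi\,1\{T>u\}]=E[\xi\,(1\{T>u\}-1\{T'>u\})].$$

The first equality holds because $T$ is a symmetric function of the sample. The second holds because $\xi$ has mean zero and is independent of $T'$.

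Outside the event $B=\{|D|>d\}$, the two indicators can differ only if $u-d<T'\le u+d$. Using independence again, and then the Cauchy–Schwarz inequality,

$$\begin{aligned}tG(u)&\le E|\xi|\;P(u-d<T'\le u+d)+E(|\xi|1_B)\\&\le E|\xi|\,\{P(u-2d<T\le u+2d)+P(B)\}+E(|\xi|1_B)\\&\le a\{G(u-2d)-G(u+2d)\}+2\sigma\sqrt\eta .\end{aligned}$$

Since $G(u+2d)\le G(u)$, the function $F=G-2\sigma\sqrt\eta/t$ satisfies

$$(1+t/a)\,F(u+2d)\le F(u-2d).$$

Apply this at $u=t+2d,\ t+6d,\dots$ and use $F(t)\le1$ to get $F(t+4md)\le(1+t/a)^{-m}$. The same argument for $-H$ bounds the lower tail. ∎

**Proof of Theorem 1.** We may assume $\delta\le1$. Fix $k$ and put

$$Z_i=(x_{k,i},y_i),\quad w_{ij}=K_h(x_{k,i}-x_{k,j}),\quad W_{ij}=1+|w_{ij}|,\quad R_i=1+\varepsilon_i^2.$$

We use the assumptions only through the bounds

$$W_{ij}\le M=o(n),\qquad E(W_{ij}|Z_i)\le L\quad(i\ne j),\qquad Ee^{s_0R_i}\le\Lambda. \tag{6}$$

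Here $M=1+\|K\|_\infty/h$ and $L=1+C_f\|K\|_1$. The constant $\Lambda$ exists by (A.2), because $\varepsilon_i^2\le2y_i^2+2(EY)^2$. None of these depends on $k$, so all estimates below are uniform in $k$.

Let $U_1,\dots,U_4$ be the U-statistics whose summands are, respectively,

$$w_{ij}\varepsilon_i\varepsilon_j,\qquad w_{ij}(\varepsilon_i+\varepsilon_j)/2,\qquad w_{ij},\qquad(\varepsilon_i+\varepsilon_j)/2.$$

Then $EU_1=V_{k,h}$, $U_4=\bar y-EY$, and

$$\hat V_k=U_1-2U_4U_2+U_4^2U_3. \tag{7}$$

Each of the four summands satisfies $|H_{ij}|\le W_{ij}(R_i+R_j)/2$. Hence $E|H_{12}|\le E(W_{12}R_1)\le L\Lambda/s_0$. So Lemma 1 applies to all four, with the constant $a=2L\Lambda/s_0$ and with $\sigma\le M(ER_1^2)^{1/2}=O(n)$.

To bound $D$, put $S_i=\sum_{j\ne i}W_{ij}$, so that $|D|\le(S_1+S_2)\max_jR_j/N$. Given $Z_i$, the terms of $S_i$ are independent. Since $e^v\le1+2v$ on $[0,1]$, we get $Ee^{S_i/M}\le(1+2L/M)^n\le e^{2nL/M}$. With $\tau=4sn^\gamma$, Markov's inequality gives

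$$P(S_i>2nL+M\tau)\le e^{-\tau},\qquad P(R_j>\tau/s_0)\le\Lambda e^{-\tau}.$$

We may therefore take

$$d=\frac{2\tau(2nL+M\tau)}{s_0N}=o(n^{2\gamma-1}),\qquad\eta=(n\Lambda+2)e^{-\tau}.$$

Choose $t=\delta n^{-\kappa}/(6a+9)$ and $m=\lfloor t/(4d)\rfloor$. Then $m/n^{1-2\gamma-\kappa}\to\infty$ and $\log(1+t/a)\ge t/(a+1)$. It follows that

$$(1+t/a)^{-m}=o\big(e^{-n^{1-2\gamma-2\kappa}}\big),\qquad \sigma\sqrt\eta/t=O\big(n^{2}e^{-2sn^\gamma}\big)=o\big(e^{-sn^\gamma}\big).$$

By Lemma 1, outside an event of probability $o(r_n)$, all four statistics lie within $2t$ of their means. In that case $|U_4|\le2t\le1$ and $|U_2|,|U_3|\le a+1$. Then (7) gives

$$|\hat V_k-V_{k,h}|\le2t+6t(a+1)<\delta n^{-\kappa}.\qquad∎$$

**Proof of Theorem 2.** Take $\delta=(c-\beta)/2$. For large $n$, every bias $|V_{k,h}-V_k|$ is at most $(c-\delta)n^{-\kappa}$. Theorem 1 then gives $P(|\hat V_k-V_k|\ge cn^{-\kappa})\le r_n$ for every $k$. Summing over all $k$ proves (4). By (A.1), an active $k$ can be discarded only on this same event, so summing over $\mathcal A$ proves (5). ∎

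**Proof of Theorem 3.** The weights lie in $[0,1]$, so (6) holds with $M=L=2$, and the proof of Theorem 1 is unchanged. The weight equals $\lambda+(1-\lambda)1\{x_{k,i}=x_{k,j}\}$ and $E\varepsilon_i=0$, so the expectation in (2) equals $(1-\lambda)V_k$. The bias is thus $\lambda V_k\le\lambda\operatorname{Var}(Y)=o(n^{-\kappa})$, and the proof of Theorem 2 applies with $\beta=0$. ∎

**Proof of Proposition 1.** (i) Choose $\delta>0$ with $c+\delta<\beta$. For infinitely many $n$, some index $k$ has bias at least $(c+\delta)n^{-\kappa}$. Theorem 1, applied to that index, shows that the probability in (4) is at least $1-r_n$.

In the example, write $y_1y_2=\{(y_1+y_2)^2-(y_1-y_2)^2\}/4$, where the sum and the difference are independent $N(0,2)$ variables. Gaussian integration gives $V_{1,h}=(2\pi)^{-1/2}(2+h^2)^{-3/2}$, and $V_1$ is the value of this expression at $h=0$. The bias has exact order $(\log n)^{-2}$, so $\beta=\infty$.

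(ii) Let $X_1$ have the standard normal density $\phi$, and let $Y\in\{-1,1\}$ satisfy $E(Y|X_1)=\sin(\omega X_1)$. The density is smooth with bounded derivatives and $Y^4=1$, so (A.2)–(A.4) of [4] hold. Also $EY=0$. For fixed $h$, as $\omega\to\infty$,

$$V_1=\frac{1-e^{-\omega^2}}{4\sqrt\pi}\to\frac1{4\sqrt\pi}>\frac18,$$

$$V_{1,h}=\iint K_h(x-x')\phi(x)\phi(x')\sin(\omega x)\sin(\omega x')\,dx\,dx'\to0,$$

the second limit by the Riemann–Lebesgue lemma. Put $c=1/16$, and choose $\omega=\omega_n$ so that $V_1\ge1/8$ and $|V_{1,h}|\le cn^{-\kappa}/2$. Then (A.1) holds. However, Theorem 1 with $\delta=c/2$ gives $\hat V_1<cn^{-\kappa}$ with probability tending to one.

(iii) We have $V_k=\|g_k\|_2^2$ and $V_{k,h}=\iint K(u)g_k(x+hu)g_k(x)\,dx\,du$. Since $\int K=1$,

$$V_k-V_{k,h}=\frac12\int K(u)\,\|g_k(\cdot+hu)-g_k\|_2^2\,du .$$

The norm in the integral is at most $h|u|\,\|g_k'\|_2$. Hence the bias is $O(h^2)=o(n^{-\kappa})$, uniformly in $k$. ∎
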